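\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[titletoc,title]{appendix}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{itheorem}[theorem]{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Est}{Est}

\title{The Margin Threshold for Cone-Separated Instances\\ of Euclidean $k$-means}
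\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dutta, Vijayaraghavan and Wang call a $k$-means instance $(\rho,\Delta,\eps)$-separated if any two optimal clusters lie in opposite cones of half-angle $\arctan(1/\eps)$, with apexes at distance $\Delta$ from the means and at least $\rho$ from each other. They solve such instances in polynomial time when $\rho=\Omega(\Delta/\eps^2+\beta\Delta/\eps)$, where $\beta$ bounds the ratio of cluster sizes. We ask: \emph{how much margin does efficient recovery actually need?} We show that as $\eps\to0$ there is a sharp threshold at
\[
\rho^*=\frac{\Delta}{2\eps}\max\Big\{\frac1\eps,\ \beta\Big\},
\]
uniformly in $\beta$. For any fixed $\tau>0$ and all small $\eps$, a new linear program finds the optimal clustering at margin $(1+\tau)\rho^*$, and finding it at margin $(1-\tau)\rho^*$ is NP-hard. We also find the sharp threshold in the presence of adversarial outliers. It is information-theoretic, it is attained in polynomial time, and it lies below the previous guarantee by a factor of order $\min\{\beta,1/\eps\}$.
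\end{abstract}

\section{Introduction}

The $k$-means problem is NP-hard, yet it is routinely solved well on real data. A common explanation is that meaningful instances have an optimal clustering that is stable or well separated, and many algorithms have been shown to succeed under assumptions of this kind \cite{BL,ABS12,AMM17,KK10}. Each such guarantee comes with a numerical requirement. To judge how much the assumption explains, one has to know whether that requirement belongs to the algorithm or to the problem.

We study this issue for a condition of Dutta, Vijayaraghavan and Wang \cite{DVW17}. They showed that if the optimal clustering survives a small displacement of every point, then any two clusters lie in opposite cones around the line through their means. Pulling the cones apart gives \emph{$(\rho,\Delta,\eps)$-separation}: the half-angle is $\arctan(1/\eps)$, each apex is at distance $\Delta$ from its mean, and there is a margin $\rho$ between the apexes. The clusters may have arbitrarily large diameter. Their algorithm recovers the optimal clustering, for every $k$, when
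\begin{equation}\label{eq:old}
\rho=\Omega\big(\Delta/\eps^2+\beta\Delta/\eps\big),
\end{equation}
where $\beta$ bounds the ratio between cluster sizes.

Both terms of \eqref{eq:old} look improvable. A typical point is within $O(\Delta/\eps)$ of its mean, so the bulks of the clusters are far apart as soon as $\rho\gg\Delta/\eps$. The factor $\beta$ enters because the algorithm selects groups of points by size. Moreover, the algorithm does well in the experiments of \cite{DVW17}, where $1/\eps^2\ge100$ and every reported ratio $\rho/\Delta$ is below $12$. This leads to our question: \emph{what is the smallest margin at which cone-separated instances can be clustered efficiently?}

\subsection{The margin threshold and our contributions}

Neither term can be improved, and the leading constant can be determined. Define
\[
\rho^*=\frac{\Delta}{2\eps}\max\Big\{\frac1\eps,\ \beta\Big\}.
\]

\begin{itheorem}
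Fix $\tau\in(0,1)$, a sufficiently small $\eps>0$, and any $\beta>1$. The optimal clustering of a $(\rho,\Delta,\eps)$-separated instance with balance $\beta$ can be found in polynomial time if $\rho\ge(1+\tau)\rho^*$. Finding it is NP-hard if $\rho\le(1-\tau)\rho^*$.
\end{itheorem}

The formal statements are Theorems~\ref{thm:lp} and~\ref{thm:hard}. How small $\eps$ must be depends only on $\tau$.

\paragraph{Hardness below the threshold.}
The term $\Delta/\eps^2$ comes from feedback. A light, distant group of points moves the mean of the cluster it joins by about $\Delta/\eps$. This turns the axis of the cones by an angle of about $\Delta/(\eps\rho)$. When that angle exceeds $\eps$, the group lies in the cone of \emph{whichever} cluster it joins. We use this effect to build two-state gadgets, and we couple the gadgets through points that are lighter and farther still. In the resulting instances, all but an $O(\eps^2)$ fraction of the points are trivial to cluster, and placing the rest is NP-hard. A second gadget, in which a small cluster can pass for the tail of a large one, gives the term $\beta\Delta/\eps$.

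\paragraph{An algorithm above the threshold.}
Estimating each mean from the dense core of its cluster needs the larger margin $\frac{\Delta}{2\eps}\max\{2/\eps,\beta\}$ in our analysis. To gain the remaining factor of two we use \emph{global} optimality: no group of distant points can save more, by receiving its own center, than it costs to merge two clusters. This limits the feedback just described. We turn this limit into a proof that an assignment linear program, strengthened by centroid constraints, is exact.

\paragraph{Robustness to outliers.}
Suppose an adversary adds points numbering at most a fraction $\theta<1$ of the smallest cluster, and we must cluster the original points correctly. The robust algorithm of \cite{DVW17} asks for a margin of order $\beta\Delta/(\eps^2(1-\theta))$. We show that the right value is
\[
\rho^*_\theta=\frac{\Delta}{2\eps(1-\theta)}\max\Big\{\frac{2-\theta}{\eps},\ \beta\Big\}.
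\]

\begin{itheorem}
Fix $\tau,\theta\in(0,1)$, a sufficiently small $\eps>0$, and any $\beta>1$. If $\rho\ge(1+\tau)\rho^*_\theta$, the original points can be clustered correctly with $O(n^2d+n^3)$ operations. If $\rho\le(1-\tau)\rho_\theta^*$, no algorithm can do so, even for two clusters in the plane.
\end{itheorem}

As $\theta\to0$, the first term of $\rho^*_\theta$ tends to twice that of $\rho^*$. So any constant fraction of outliers removes the factor of two gained from optimality. See Section~\ref{sec:robust} for details.

\paragraph{Scope.}
Our constants are sharp in the limit $\eps\to0$; we do not determine the threshold at a given value such as $\eps=0.1$. The NP-hard instances have growing $k$ and $d$. They satisfy the geometric hypothesis under which \eqref{eq:old} was proved, but we do not claim that they are additive perturbation stable.

\subsection{Comparison with related work}

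To our knowledge, the two guarantees of \cite{DVW17} were the best known for $(\rho,\Delta,\eps)$-separated instances with unrestricted $k$, and no lower bound on the margin was known.

Lower bounds exist for multiplicative conditions. Center-based objectives are tractable under $2$-perturbation resilience \cite{AMM17}, and the constant $2$ is tight for $k$-center \cite{BHW16}. Hardness under center proximity is shown in \cite{ABS12,BR14} for general metrics and in \cite{DLS19} for Euclidean $k$-means. Friggstad, Khodamoradi and Salavatipour \cite{FKS19}, together with Paradise \cite{Par20}, prove hardness for $(1+\eps_0)$-resilient Euclidean instances. Ashtiani, Kushagra and Ben-David \cite{AKB16} prove it under a margin measured against the cluster radius. In the Euclidean results, the separation promised is a small constant factor. In our instances, the distance between means exceeds the average cluster radius by a factor of order $\max\{1/\eps,\beta\}$, which is as large as we please.

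Exactness of convex relaxations has been proved for random points in balls and under proximity conditions that involve spectral norms \cite{NW15,ABC15,LLLSW20}. Such norms also govern spectral algorithms \cite{KK10,AS12}. Cone separation controls only a first moment, so those results do not apply. Our program extends the $k$-median relaxation studied in \cite{NW15,ABC15}. Its candidate centers come from Maurey's sampling argument \cite{Pis81}, whose use in clustering goes back to \cite{IKI94}.

Diakonikolas, Kane, Lee and Pittas \cite{DKLP23} cluster most of the points of a mixture with bounded covariances, and observe that uneven weights can make the components unidentifiable. Our second gadget rests on a similar ambiguity. Our robust algorithm uses resilience in the sense of \cite{SCV18}, and it adapts to the unknown number of outliers near each cluster in the spirit of Lepski's method \cite{Lep90}. The division into an initialization and an assignment step, and the averaging argument behind Lemma~\ref{lem:moment}, follow \cite{DVW17}.

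\section{Preliminaries}

An instance is a multiset $X$ of $n$ points in $\R^d$ and an integer $k\ge2$. A clustering $C_1,\dots,C_k$ with sizes $n_i$ and means $\mu_i$ has cost $\sum_i\sum_{x\in C_i}\norm{x-\mu_i}^2$, and $\OPT$ is the least cost. We write $\mu(x)$ for the mean of the cluster of $x$, and $B(c,r)$ for a closed ball. For $i\ne j$, let
\[
D_{ij}=\norm{\mu_i-\mu_j},\qquad u_{ij}=\frac{\mu_i-\mu_j}{D_{ij}},\qquad g_j(x)=\norm{x-\mu_j}^2-\norm{x-\mu(x)}^2 .
\]
Merging $C_i$ and $C_j$ raises the cost by $n_in_jD_{ij}^2/(n_i+n_j)$.

If $X$ has at least $k$ distinct points, then an optimal clustering keeps coincident points together. Indeed, if copies of $x$ lie in $C_i$ and $C_j$, then $\norm{x-\mu_i}=\norm{x-\mu_j}$. If this distance is positive, moving one copy and recomputing the means lowers the cost. If it is zero, one center is redundant and can be placed on a point of positive cost.

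\section{Separation and its geometric consequences}

\subsection{Definitions}

\begin{definition}[Separation and balance \cite{DVW17}]
A clustering is \emph{$(\rho,\Delta,\eps)$-separated} if for all $i\ne j$ and $x\in C_i$,
\begin{equation}\label{eq:cone}
D_{ij}\ge\rho+2\Delta\qquad\text{and}\qquad \eps\norm{(x-\mu_i)_\perp}\le\Delta+\inner{x-\mu_i,u_{ij}},
\end{equation}
where $\perp$ denotes the component orthogonal to $u_{ij}$. It has \emph{balance} $\beta$ if $n_j<\beta n_i$ for all $i\ne j$. An instance has these properties if its optimal clustering does.
\end{definition}

In \cite{DVW17} the cone is written relative to the midpoint of $\mu_i$ and $\mu_j$. The two forms agree, since in an optimal clustering every point is on its own side of the bisector. Projecting onto $u_{ij}$ shows that a point of $C_j$ is at distance at least $\rho$ from $\mu_i$ and from every point of $C_i$. Two lengths will appear throughout:
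\[
R=(1+2\eps)\Delta/\eps,\qquad h=\eps\rho .
\]

\subsection{Geometric properties}

Fix a separated clustering. The length $R$ bounds its average radius.

\begin{lemma}\label{lem:moment}
We have $\sum_{x\in C_i}\norm{x-\mu_i}\le n_iR$, and $\norm{\sum_{x\in S}(x-\mu_i)}\le n_iR/2$ for every $S\subseteq C_i$.
\end{lemma}
\begin{proof}
Fix $j\ne i$. On $C_i$, the quantity $\inner{x-\mu_i,u_{ij}}$ has average zero and is at least $-\Delta$, so its absolute value has average at most $2\Delta$. Averaging \eqref{eq:cone} shows that $\norm{(x-\mu_i)_\perp}$ has average at most $\Delta/\eps$. This gives the first claim. The second follows because the sums over $S$ and over $C_i\setminus S$ have the same norm.
\end{proof}

The length $h$ measures how far the means can move before a distant point changes sides.

\begin{lemma}\label{lem:gap}
Suppose $\eps\le1/6$ and $R\le2h$. For $x\in C_i$ and $j\ne i$, we have $g_j(x)\ge\rho^2$ and
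\[
(1+2\eps)\,g_j(x)\ge D_{ij}^2+h\big(\norm{x-\mu_i}+\norm{x-\mu_j}\big).
\]
\end{lemma}
\begin{proof}
Let $D=D_{ij}$ and $\sigma=\Delta+\inner{x-\mu_i,u_{ij}}\ge0$. Then $g_j(x)=D(D-2\Delta)+2D\sigma\ge\rho^2$. By \eqref{eq:cone}, $\norm{x-\mu_i}\le\sigma/\eps+\sigma+\Delta$. Also $\norm{x-\mu_j}\le\norm{x-\mu_i}+D$ and $h\le\eps D$. So the right side of the claim is at most $(1+\eps)D^2+2\eps\Delta D+2(1+\eps)D\sigma$. The left side exceeds this by at least $D(\eps D-(2+6\eps)\Delta)$, which is nonnegative since $\Delta\le\eps R\le2\eps^2D$.
\end{proof}

\subsection{Locating the clusters}

Both of our algorithms begin with the same greedy procedure. Its input is $Y=X\cup Z$, where the outliers $Z$ satisfy $\abs Z\le\theta\min_in_i$ for some $\theta\in[0,1)$. Given $\tau\in(0,1)$, we set and assume
\begin{equation}\label{eq:params}
\delta=\frac{\tau(1-\theta)}{30},\qquad \eps\le\frac{\delta^2}{4},\qquad\text{so that}\qquad \frac{(1-\theta)(1+2\eps)}{1+\tau}\le1-\theta-14\delta .
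\end{equation}

\begin{algorithm}[\texttt{INITIALIZE}]\hrulefill
\begin{enumerate}
\item Let $U=Y$. For $i=1,\dots,k$, perform steps 2 and 3.
\item Choose $y_i\in U$ maximizing $\abs{Y\cap B(y_i,\delta\rho)}$, and let $T_i=Y\cap B(y_i,2\delta\rho)$.
\item Delete $B(y_i,(1-2\delta)\rho)$ from $U$.
\end{enumerate}
\hrulefill
\end{algorithm}

\begin{lemma}\label{lem:init}
Suppose the clustering of $X$ is separated with balance $\beta$, and that $R\le2h$ and $\beta R\le2(1-\theta-14\delta)\rho$. Then the sets $T_i$ are disjoint and, after renumbering,
\[
\norm{y_i-\mu_i}\le\tfrac32\delta\rho,\qquad T_i\cap X\subseteq C_i,\qquad\abs{T_i\cap X}\ge(1-\delta)n_i .
\]
\end{lemma}
\begin{proof}
Let $K_i=C_i\cap B(\mu_i,\delta\rho/2)$. Since $R\le\delta^2\rho/2$, Lemma~\ref{lem:moment} and Markov's inequality give $\abs{K_i}\ge(1-\delta)n_i$. Call $C_i$ \emph{found} once a chosen point is within $\frac32\delta\rho$ of $\mu_i$. We show by induction that each round finds a new cluster.

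Every point deleted so far is at distance less than $\rho$ from the mean of a found cluster. Hence every unfound cluster $C_j$ lies in $U$. The point $y$ chosen next does at least as well as a point of $K_j$. So $S=X\cap B(y,\delta\rho)$ satisfies
\begin{equation}\label{eq:S}
\abs S\ge(1-\theta-\delta)n_j\quad\text{for every unfound }C_j .
\end{equation}
The diameter of $S$ is less than $\rho$, so $S$ lies in a single cluster $C_i$.

Suppose $C_i$ was already found. As $y$ was not deleted, the mean of $S$ is at distance at least $(1-5\delta)\rho$ from $\mu_i$. Lemma~\ref{lem:moment} gives $(1-5\delta)\rho\abs S\le\beta n_jR/2\le(1-\theta-14\delta)\rho n_j$, which contradicts \eqref{eq:S}. So $C_i$ is unfound, and \eqref{eq:S} gives $\abs S>\delta n_i$. Thus $S$ meets $K_i$, and $\norm{y-\mu_i}\le\frac32\delta\rho$.

The other claims follow from $K_i\subseteq T_i\subseteq B(\mu_i,\frac72\delta\rho)$.
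\end{proof}

\section{$k$-means clustering above the threshold}

In this section $\theta=0$ and $\delta=\tau/30$. Put $\xi=\delta h/10$ and $m=\lceil(60/\delta)^2\rceil$.

\begin{algorithm}\label{alg:lp}\hrulefill

\noindent\textbf{Input:} $X\subset\Q^d$, $k$, and rational $\rho,\eps,\tau$.
\begin{enumerate}
\item Run \texttt{INITIALIZE} on $X$, and let $c_i$ be the mean of $T_i$.
\item For each $i$ and each $x\in X$ other than $c_i$, let $\ell_{i,x}$ be the power of two in $[\norm{x-c_i},2\norm{x-c_i})$. Let $V_i$ consist of $0$ and the vectors $6h(x-c_i)/\ell_{i,x}$. Define the candidate centers
\[
A_i=\big\{c_i+\tfrac1m(v_1+\dots+v_m):v_1,\dots,v_m\in V_i\big\}\cap B\big(c_i,(1-12\delta)h\big).
\]
\item With $x$ ranging over $X$ and $a$ over $\bigcup_iA_i$, minimize $\sum_{x,a}z_{x,a}\norm{x-a}^2$ subject to
\begin{gather}
0\le z_{x,a}\le\lambda_a,\qquad \sum_az_{x,a}=1\ \ \forall x,\qquad\sum_{a\in A_i}\lambda_a=1\ \ \forall i,\notag\\
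\sum_xz_{x,a}\inner{a-b,x-a}\le2h\xi\sum_xz_{x,a}\qquad\forall i,\ \forall a,b\in A_i.\label{eq:centroid}
\end{gather}
\item Assign each $x$ to an index $i$ maximizing $\sum_{a\in A_i}z_{x,a}$.
\end{enumerate}
\hrulefill
\end{algorithm}

Constraint \eqref{eq:centroid} is a linear way of asking that $a$ be close to the mean of the points it serves.

\begin{theorem}\label{thm:lp}
Let $\tau\in(0,1)$ and $\eps\le\tau^2/3600$. Suppose an optimal clustering of $X$ is $(\rho,\Delta,\eps)$-separated with balance $\beta$, and $\rho\ge(1+\tau)\rho^*$. Then Algorithm~\ref{alg:lp} returns this clustering. Its running time is $n^{O(1/\tau^2)}$ times a polynomial in the input length.
\end{theorem}

The running time follows from $\abs{A_i}\le(n+1)^m$. By \eqref{eq:params}, the hypothesis gives $R\le2(1-14\delta)h$ and $\beta R\le2(1-14\delta)\rho$, so Lemmas~\ref{lem:gap} and~\ref{lem:init} apply. Correctness rests on two further lemmas. The first says that the candidate sets are accurate and small in diameter.

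\begin{lemma}\label{lem:net}
Every $a\in A_i$ has $\norm{a-\mu_i}\le2(1-12\delta)h$. The set $A_i$ is nonempty, and its point $a_i^*$ nearest to $\mu_i$ has $\norm{a^*_i-\mu_i}\le\xi$.
\end{lemma}

The second bounds what a single cluster can gain by changing its members. Let
\[
M=\min_{i\ne j}\frac{n_in_j}{n_i+n_j}D_{ij}^2
\]
be the cost of the cheapest merge. The \emph{price} of moving $x$ into or out of cluster $i$ is
\[
p_i(x)=(1-3\delta)\Big(\frac M{n_i}+h\norm{x-\mu_i}\Big)+\delta g_i(x)+\frac{\delta\rho^2}2 .
\]
For a fractional cluster $w\in[0,1]^X$, write $\abs w=\sum_xw_x$ and
\[
q_i(w)=\sum_x\abs{w_x-1_{C_i}(x)},\qquad P_i(w)=\sum_x\abs{w_x-1_{C_i}(x)}\,p_i(x).
\]

\begin{lemma}\label{lem:local}
Let $a\in A_i$ and $w\in[0,1]^X$ satisfy $\sum_xw_x\inner{a-a_i^*,x-a}\le2h\xi\abs w$. Then
\[
\sum_xw_x\big(\norm{x-a}^2-\norm{x-\mu_i}^2\big)+P_i(w)\ \ge\ n_i\norm{a_i^*-\mu_i}^2+\frac{\delta\rho^2}{4}q_i(w).
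\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Assigning each $C_i$ wholly to $a_i^*$ is feasible, since $\inner{a_i^*-b,\mu_i-a_i^*}\le2h\xi$ for all $b\in A_i$. This solution has value $\OPT+\sum_in_i\norm{a_i^*-\mu_i}^2$.

Now take any feasible $(\lambda,z)$. For $\lambda_a>0$ let $w^a_x=z_{x,a}/\lambda_a$, and omit the other candidates. Let $f_{x,j}=\sum_{a\in A_j}z_{x,a}$. The value of the solution is
\begin{equation}\label{eq:value}
\OPT+\sum_{x,j}f_{x,j}\,g_j(x)+\sum_i\sum_{a\in A_i}\lambda_a\sum_xw^a_x\big(\norm{x-a}^2-\norm{x-\mu_i}^2\big).
\end{equation}
Let $x\in C_i$ and $j\ne i$. Since $M/n_i+M/n_j\le D_{ij}^2$ and $g_i(x)=0$, Lemma~\ref{lem:gap} gives
\[
p_i(x)+p_j(x)\le\big((1-3\delta)(1+2\eps)+2\delta\big)g_j(x)\le g_j(x).
\]
The sum $\sum_{a\in A_i}\lambda_a\abs{w_x^a-1_{C_i}(x)}$ equals $f_{x,i}$ for $x\notin C_i$, and $\sum_{j\ne i}f_{x,j}$ for $x\in C_i$. Therefore
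\[
\sum_{x,j}f_{x,j}\,g_j(x)\ge\sum_i\sum_{a\in A_i}\lambda_aP_i(w^a).
\]
By Lemma~\ref{lem:local}, the value \eqref{eq:value} is at least
\[
\OPT+\sum_in_i\norm{a_i^*-\mu_i}^2+\frac{\delta\rho^2}4\sum_i\sum_{a\in A_i}\lambda_aq_i(w^a).
\]
In an optimal solution the last sum must vanish. Hence $f_{x,i}=1_{C_i}(x)$ for all $x$ and $i$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:net}}

Lemmas~\ref{lem:moment} and~\ref{lem:init} give $\norm{c_i-\mu_i}\le R/(2(1-\delta))\le(1-13\delta)h$. The first claim follows. Next,
\[
\mu_i-c_i=\sum_{x\in C_i,\ x\ne c_i}\frac{\ell_{i,x}}{6hn_i}\cdot\frac{6h(x-c_i)}{\ell_{i,x}},
\]
and the coefficients sum to at most $2(R+h)/(6h)\le1$. So $\mu_i-c_i$ is the mean of a distribution on $V_i$. All vectors of $V_i$ have norm at most $6h$, so the average of $m$ independent samples has mean squared error at most $36h^2/m\le\xi^2$. Some such average, added to $c_i$, is within $\xi$ of $\mu_i$. This point is within $(1-13\delta)h+\xi\le(1-12\delta)h$ of $c_i$, and so it belongs to $A_i$.\qed

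\subsection{Proof of Lemma~\ref{lem:local}}

The next lemma is our only use of the optimality of the clustering. It says that a set of small weight cannot pull hard on a mean.

\begin{lemma}\label{lem:split}
For every $i$ and $f\in[0,1]^X$,
\[
\Big\lVert\sum_xf_x(x-\mu_i)\Big\rVert^2\le\abs f\Big(M+\sum_xf_x\,g_i(x)+\abs f\Delta^2\Big).
\]
\end{lemma}
\begin{proof}
Merge the two clusters that attain $M$, and let $\mu'(x)$ be the new center of $x$. If $x\in C_j$ and $C_j$ is merged with $C_l$, then $\mu'(x)=\mu_j-tu_{jl}$ for some $t>0$. By \eqref{eq:cone},
\[
\norm{x-\mu'(x)}^2\ge\norm{x-\mu_j}^2-2t\Delta+t^2\ge\norm{x-\mu(x)}^2-\Delta^2 .
\]
The same bound holds trivially in the other clusters. Assume $f\ne0$, and place the freed center at the $f$-weighted mean $c$ of $X$. Moving points to $c$ cannot save more than $M$, so
\[
M\ge\sum_xf_x\big(\norm{x-\mu'(x)}^2-\norm{x-c}^2\big)\ge\sum_xf_x\big(\norm{x-\mu_i}^2-\norm{x-c}^2-g_i(x)-\Delta^2\big).
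\]
Finally, $\sum_xf_x(\norm{x-\mu_i}^2-\norm{x-c}^2)=\norm{\sum_xf_x(x-\mu_i)}^2/\abs f$.
\end{proof}

The constant in $\rho^*$ can now be seen. Changing $C_i$ so that its mean moves by $s$ gains about $n_is^2$. We will show that its price is at least about $n_i(s^2/2+hs)$. The price wins when $s<2h$, and the candidate sets allow $s$ up to about $R$. The condition $R<2h$ amounts to $\rho>\Delta/(2\eps^2)$ as $\eps\to0$.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\phi_x=\abs{w_x-1_{C_i}(x)}$ and $q=q_i(w)$. Let $t=\norm{a-\mu_i}$ and $t_*=\norm{a_i^*-\mu_i}\le\min\{t,\xi\}$. Define
\[
G=\sum_xw_x(x-\mu_i)=\sum_x\big(w_x-1_{C_i}(x)\big)(x-\mu_i),\qquad\text{so that}\qquad\norm G\le\sum_x\phi_x\norm{x-\mu_i}.
\]
The sum in the statement is $E=\abs wt^2-2\inner{a-\mu_i,G}$. Write $G=\sum_xw_x(x-a)+\abs w(a-\mu_i)$. The hypothesis and $t\le2h$ give
\[
\inner{a-\mu_i,G}\le\inner{a-a_i^*,G}+\xi\norm G\le2h\xi\abs w+\abs w(t+\xi)t+\xi\norm G\le\abs w(t^2+4h\xi)+\xi\norm G .
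\]
Together with Cauchy--Schwarz, this yields two bounds:
\begin{equation}\label{eq:E}
E\ge\abs wt^2-2t\norm G,\qquad E\ge-\abs w(t^2+8h\xi)-2\xi\norm G .
\end{equation}
Note that $t^2+8h\xi\le5h^2$ and $\big\lvert\abs w-n_i\big\rvert\le q$.

\emph{Case 1: $q>\delta n_i$.} Here $\abs w\le2q/\delta$ and $n_it_*^2\le qh^2/\delta$. The second bound in \eqref{eq:E} gives $E-n_it_*^2\ge-11qh^2/\delta-2\xi\norm G$. On the other hand, $P_i(w)\ge2\xi\norm G+\delta\rho^2q/2$. The claim follows because $11\eps^2/\delta\le\delta/4$.

\emph{Case 2: $q\le\delta n_i$.} Apply Lemma~\ref{lem:split} to the restrictions of $\phi$ to $C_i$ and to its complement. Their weights $q',q''$ satisfy $(\sqrt{q'}+\sqrt{q''})^2\le2q$, so
\[
\norm G^2\le2q\Big(M+\sum_x\phi_xg_i(x)+q\Delta^2\Big).
\]
Put $s=\norm G/n_i$. Then $n_is^2/2\le qM/n_i+\delta\sum_x\phi_xg_i(x)+\delta q\Delta^2$, and therefore
\[
P_i(w)\ge n_iF(s)+\delta q(\rho^2/2-\Delta^2),\qquad\text{where }F(s)=(1-3\delta)(s^2/2+hs).
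\]
Replacing $\abs w$ by $n_i$ in \eqref{eq:E} loses at most $5qh^2$, and $5h^2+\delta\Delta^2\le\delta\rho^2/4$. It remains to show
\[
\Phi:=\max\{t^2-2ts,\ -t^2-8h\xi-2\xi s\}+F(s)\ \ge\ t_*^2 .
\]
If $t\le h/4$, then $F(s)\ge2ts$ and $\Phi\ge t^2\ge t_*^2$. Suppose $t>h/4$. For $0\le\sigma\le t\le2(1-12\delta)h$,
\[
F(\sigma)\ge(\sigma^2+12\delta h\sigma)-3\delta\cdot2h\sigma=\sigma^2+6\delta h\sigma .
\]
If $s\le t$, then $\Phi\ge(t-s)^2+6\delta hs$. One of $t-s$ and $s$ is at least $h/8$, so $\Phi\ge\xi^2$. If $s>t$, we use that $F(s)-2\xi s$ is increasing to get
\[
\Phi\ge6\delta ht-8h\xi-2\xi t\ge\tfrac32\delta h^2-12h\xi=\tfrac3{10}\delta h^2\ge\xi^2 .
\]
As $t_*\le\xi$, the proof is complete.
\end{proof}

\section{$k$-means clustering below the threshold}

\begin{theorem}\label{thm:hard}
For every $\tau\in(0,1)$ there is $\eps_0>0$ with the following property. Fix $\eps\in(0,\eps_0]$ and $\beta>1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds the optimal clustering of every $(\rho,\Delta,\eps)$-separated instance with balance $\beta$ and $\rho=(1-\tau)\rho^*$. This holds even if $\rho$ and $\Delta$ are known constants, the points are distinct, and the optimal clustering is unique.
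\end{theorem}

We work with \emph{sites}, which are points with positive rational weights $\omega$. For a nonempty set $S$ of sites, let
\[
\gain(S)=\frac{\norm{\sum_{x\in S}\omega(x)x}^2}{\omega(S)},\qquad\text{so that}\qquad\cost(S)=\sum_{x\in S}\omega(x)\norm x^2-\gain(S).
\]
The \emph{center} of $S$ is its weighted mean. Each Boolean variable will be represented by the following gadget.

\begin{definition}[Switch]
A \emph{switch} for $(\rho,\Delta,\eps,\beta)$ is a finite set $\Gamma\subset\Q^3\setminus\{0\}$ of sites with two bipartitions, called \emph{states} $0$ and $1$, that satisfy the following.
\begin{enumerate}
\item[(S1)] There are $\psi:\Gamma\to\R_{>0}$ and $\pi>0$ such that every nonempty $S\subseteq\Gamma$ has \emph{value} $\gain(S)-\sum_{x\in S}\psi(x)\le\pi$. The partitions of $\Gamma$ in which every part has value $\pi$ are exactly the two states.
\item[(S2)] Put two copies of $\Gamma$ in orthogonal subspaces, in any states. The four clusters satisfy \eqref{eq:cone} strictly, and the ratios of their weights are less than $\beta$. Let $\bar D$ be the largest distance between centers that occurs in this way.
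\item[(S3)] There are $y,y'\in\Q^3$ as follows. Let $a_s\ge b_s$ be the inner products of $y$ with the two centers of state $s$, and define $a'_s\ge b'_s$ likewise from $y'$. Then
\begin{align*}
a_0&>0,&a_1-\max\{b_1,a_0\}&>\sqrt3\,\eps\bar D\norm y,\\
a'_0&>a'_1,&a'_s-\max\{b'_s,0\}&>\eps\bar D\norm{y'}\qquad(s=0,1).
\end{align*}
\end{enumerate}
\end{definition}

Condition (S3) says that a distant point in direction $y$ prefers state $1$, that one in direction $y'$ prefers state $0$, and that such points fit inside the cones. Theorem~\ref{thm:hard} follows from two lemmas.

\begin{lemma}\label{lem:switch}
For every $\tau\in(0,1)$ there is $\eps_0>0$ such that, for all $\eps\le\eps_0$ and $\beta>1$, a switch exists for some $\Delta>0$ and $\rho=(1-\tau)\rho^*$.
\end{lemma}

\begin{lemma}\label{lem:reduction}
If a switch exists for $(\rho,\Delta,\eps,\beta)$, then the conclusion of Theorem~\ref{thm:hard} holds for these parameters.
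\end{lemma}

\subsection{Proof of Lemma~\ref{lem:switch}}

Limits are taken as $\eps\to0$ with $\tau$ fixed, and they are uniform in $\beta$. In both constructions, a cluster with two sites has them at offsets $-pv$ and $(1-p)v$ from its center, for some $p\in(0,1)$. Such a cluster satisfies the cone inequality strictly in the unit direction $u$ whenever
\begin{equation}\label{eq:two}
\eps\norm v<\inner{v,u}\qquad\text{and}\qquad p\big(\eps\norm v+\inner{v,u}\big)<\Delta .
\end{equation}

\paragraph{The case $\beta\le1/\eps$.}
Fix a rational $\gamma\in[1-\tau/10,1)$ and let $\lambda=3\gamma-2$, so that $\lambda<2\gamma-1<\gamma$. Put
\[
L=\Big\lfloor\frac{\lambda}{\sqrt2\,\eps}\Big\rfloor,\qquad q=\frac\gamma{L^2},\qquad p=\frac q{1+q},\qquad\Delta=\sqrt2\,q .
\]
There are two heavy sites $e_1,e_2$ of weight $1$, and two light sites $e_1+e_2\pm Le_3$ of weight $q$. A state matches heavy sites with light sites. Taking $\sigma=1$ in state $1$ and $\sigma=-1$ in state $0$, the centers are
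\[
\nu_1=e_1+p(e_2+\sigma Le_3),\qquad\nu_2=e_2+p(e_1-\sigma Le_3).
\]

For (S1), take $\psi\equiv q$. The value of a set depends only on its numbers of heavy and light sites. Using $qL^2=\gamma$, the values are as follows, up to $O(q^2)$.
\begin{center}
\begin{tabular}{lccc}
\hline
&no light site&one light site&two light sites\\\hline
no heavy site&&$\gamma+q$&$2q$\\
one heavy site&$1-q$&$1-(1-\gamma)q$&$1-q$\\
two heavy sites&$1-2q$&$1-(3-\gamma)q/2$&$1-q$\\\hline
\end{tabular}
\end{center}
For small $q$, the maximum $\pi$ is attained exactly by the sets with one site of each kind.

For (S2), all clusters have the same weight, and all distances between centers tend to $\sqrt2$. We have $\Delta\to0$ and
\[
\rho=(1-\tau)\frac{\Delta}{2\eps^2}\ \longrightarrow\ \sqrt2\,(1-\tau)\frac{\gamma}{\lambda^2}<\sqrt2,
\]
since $\lambda^2\ge1-0.6\tau$. For the cones, by symmetry consider the cluster of $\nu_1$, where $v=e_2+\sigma Le_3$. Then $\inner{v,\nu_1-\nu_2}=2pL^2+p-1\to2\gamma-1$. For a center $\nu'$ of the other copy, $\inner{v,\nu_1-\nu'}=p(1+L^2)\to\gamma$. So $\sqrt2\inner{v,u}$ tends to $2\gamma-1$ or $\gamma$, while $\sqrt2\,\eps\norm v\to\lambda$. Since $\lambda<2\gamma-1$ and $\lambda+\gamma<2$, condition \eqref{eq:two} holds.

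For (S3), let $\kappa=pL$, so that $\kappa/\eps\to\sqrt2\gamma/\lambda>\sqrt2$. Take $y=e_3+2\kappa e_1$. Then $\inner{y,\nu_1}=(2+\sigma)\kappa$ and $\inner{y,\nu_2}=(2p-\sigma)\kappa$. Hence $a_0=(1+2p)\kappa>0$ and
\[
a_1-\max\{b_1,a_0\}=(2-2p)\kappa\ge(2\sqrt2-o(1))\eps,\qquad\text{whereas}\qquad\sqrt3\,\eps\bar D\norm y=(\sqrt6+o(1))\eps .
\]
Take $y'=e_1-e_3$. Then $a_0'=1+\kappa$, $a'_1=1-\kappa$, and $b'_0,b'_1\to0$.

\paragraph{The case $\beta>1/\eps$.}
Let $m=\lceil\beta\rceil-2$, so that $\beta-1\le m+1<\beta$ and $1/(m+1)\le(1+o(1))\eps$. Let $\lambda=1+\tau/2$ and $L=\lceil10/\tau\rceil$. Choose rationals $\alpha$ and $\kappa$ within $\eps^2$ of $\frac12(\lambda\eps-\frac1{m+1})$ and $\sqrt2\lambda\eps$, respectively. Put
\[
v_1=e_1-\alpha e_2+\kappa e_3,\qquad v_0=e_2-\alpha e_1+\kappa e_3,\qquad\Delta=\frac{(2+\tau)\eps}{m+1}.
\]
There is a hub $H=Le_3$ of weight $m$, and there are sites $H+v_0$ and $H+v_1$ of weight $1$. In state $s$, the site $H+v_s$ is alone and the other two form a cluster. Let $N=\norm{v_0}^2=\norm{v_1}^2$, which tends to $1$. Since $\alpha\ge(\tau/4-o(1))\eps$, we have $\inner{v_0,v_1}=\kappa^2-2\alpha<0$.

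For (S1), let $\pi=N\frac{m+1}{m+2}$. Let $\varphi(H)=N\frac m{m+1}<\pi$ and $\varphi(H+v_s)=\pi$. Take $\psi(x)=\omega(x)\norm x^2-\varphi(x)$, which is positive. The value of $S$ is then $\sum_{x\in S}\varphi(x)-\cost(S)$. The sets $\{H+v_s\}$ and $\{H,H+v_s\}$ have value $\pi$, and $\{H\}$ has less. The two remaining sets also have less, because
\[
\cost(\{H+v_0,H+v_1\})=N-\inner{v_0,v_1}>\pi,\qquad\cost(\Gamma)=2N-\frac{\norm{v_0+v_1}^2}{m+2}>2\pi .
\]

For (S2), the weights are $1$ and $m+1<\beta$. The two centers of a copy are at distance tending to $1$. Centers of different copies are at distance at least $\sqrt2L-o(1)$. We have $\Delta\to0$ and $\rho=(1-\tau)\beta\Delta/(2\eps)\to(1-\tau)(1+\tau/2)<1$. A cluster with one site satisfies its cone inequalities strictly. The large cluster of state $s$ has $v=v_{1-s}$, $p=1/(m+1)$ and center $\nu=H+pv$. Within the copy,
\[
\inner{v,\nu-(H+v_s)}=pN+2\alpha-\kappa^2=(\lambda+o(1))\eps .
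\]
For a center $\nu'$ of the other copy, $\inner{v,\nu-\nu'}=\kappa L+pN$, and $\norm{\nu-\nu'}^2$ tends to $2L^2$ or $2L^2+1$. So in every case
\[
\frac{\lambda}{\sqrt{1+1/(2L^2)}}-o(1)\le\frac{\inner{v,u}}\eps\le\lambda+\frac1{\sqrt2L}+o(1).
\]
The left side has limit above $1$, and the right side has limit below $1+\tau$. This gives \eqref{eq:two}.

For (S3), take $y=e_1+e_3/L$ and $y'=e_2-e_1+e_3/L$. Then
\[
(a_1,b_1,a_0)\to(2,1,1),\qquad(a'_0,b'_0,a'_1,b'_1)\to(2,1,1,0),\qquad\eps\bar D\to0 .
\]
This completes both constructions.\qed

\subsection{Proof of Lemma~\ref{lem:reduction}}

We reduce from positive one-in-three SAT, which is NP-complete \cite{Sch78}: given triples (\emph{clauses}) of distinct Boolean variables, decide whether some assignment makes exactly one variable of each clause true. Below, constants may depend on the switch but not on the formula.

\paragraph{Variables.}
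Scale the weights of $\Gamma$, and with them $\psi$ and $\pi$, so that the weights are integers. For a formula with $N$ variables, put one copy of $\Gamma$ in each of $N$ orthogonal coordinate subspaces of $\R^{3N}$, and let $k=2N$. A truth assignment selects a state in each copy, and so gives a $k$-clustering of the sites.

We claim that these clusterings all have the same cost $\OPT_0$, and that every other partition of the sites into at most $k$ parts costs at least $\OPT_0+c$, for a constant $c>0$. Suppose $S$ meets several copies, in sets $S_v$. By orthogonality, $\gain(S)$ is a weighted average of the numbers $\gain(S_v)$. So the value of $S$ is at most $\pi-\min\psi$. Thus every part has value $\pi$ or at most $\pi-c$, for a constant $c\in(0,\pi]$. The cost of a partition is a fixed quantity minus the total value of its parts, so the claim follows from (S1).

\paragraph{Clauses.}
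Let $y_v,y'_v$ be the vectors of (S3) in the copy of variable $v$, and let $\ell$ be a large integer constant. With $\nu$ ranging over the two centers of state $s$, put
\[
F_s=\max_\nu\big(2\ell\inner{y,\nu}-\norm\nu^2\big),\qquad F'_s=\max_\nu\big(2\ell\inner{y',\nu}-\norm\nu^2\big).
\]
By (S3), for large $\ell$ we have $F_1>F_0>0$ and $F'_0>F'_1>0$. Choose positive integers $J,J'$ with $J(F_1-F_0)=2J'(F'_0-F'_1)$. For each clause $\{u,v,w\}$, add $J$ copies of $\ell(y_u+y_v+y_w)$ and $J'$ copies of each of $\ell y'_u$, $\ell y'_v$ and $\ell y'_w$. We call these points \emph{probes}.

Fix a truth assignment, and send each probe to the nearest of its $k$ centers. If a clause has $t$ true variables, the squared distances of its probes sum to a constant plus
\[
J'(F'_0-F'_1)\,\big(t-2\cdot1[t\ge1]\big).
\]
This is smallest exactly when $t=1$.

Suppose every clause has $t=1$. By (S3), each probe $\ell\hat x$ has a center $\nu$ with $\inner{\hat x,\nu-\nu'}>\eps\norm{\hat x}\norm{\nu-\nu'}$ for every other center $\nu'$. For large $\ell$, the probe is then nearest to $\nu$ and satisfies the cone inequalities of $\nu$ strictly. A constant $\ell$ suffices, since only a constant number of configurations $(\hat x,\nu,\nu')$ occur, up to permuting the copies.

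\paragraph{The optimal clusterings.}
Let $X$ consist of the probes and $W\omega(x)$ copies of each site $x$. Let $Q$ be the number of probes, and let $\Lambda$ be a constant bound on the diameter of $X$. Then $\OPT\le W\cdot\OPT_0+Q\Lambda^2$. An optimal clustering keeps coincident points together. So if $W>Q\Lambda^2/c$, it partitions the sites according to a truth assignment. Its means are within $Q\Lambda/W$ of the centers of that assignment.

Define the \emph{probe cost} of a truth assignment and an allocation of probes to its centers as the sum of the squared distances from the probes to those centers. Replacing the means by the centers changes the probes' contribution by at most $2Q^2\Lambda^2/W$. So an optimal clustering of $X$ has probe cost within this amount of the minimum. All probe costs are rationals with a common constant denominator. Hence, for a polynomially large $W$, every optimal clustering has minimum probe cost.

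Now suppose the formula is a yes-instance. Then every optimal clustering encodes a one-in-three assignment and sends the probes to their nearest centers. Measured from the centers, all inequalities \eqref{eq:cone} hold strictly. Each depends only on the distances among a point and two centers, and only a constant number of such triangles occur. So there is a constant $\zeta_0>0$ such that the inequalities survive when points and centers move by at most $\zeta_0$, even in additional dimensions. Increase $W$ so that $Q\Lambda/W\le\zeta_0/2$ and the ratios of cluster sizes stay below $\beta$. Then every optimal clustering is separated and has balance $\beta$.

Lemma~\ref{lem:ties} in Appendix~\ref{app:ties} moves each point by at most $\zeta_0/2$, makes the points distinct, and makes one of these clusterings the unique optimum. On a yes-instance, an algorithm as in Theorem~\ref{thm:hard} therefore reveals a one-in-three assignment. Running it for its polynomial time bound and checking the output decides the formula.\qed

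\section{Robust $k$-means}\label{sec:robust}

We use the model of \cite{DVW17}. The input is $Y=X\cup Z$, where $X$ is separated with balance $\beta$ and $\abs Z\le\theta\min_in_i$. (In their notation, $\theta=\eta/w_{\min}$.) The output must agree with $C_1,\dots,C_k$ on $X$.

To classify a point $x$, we need each mean only along the direction of $x$, so one-dimensional estimation is enough. For a list of $m$ reals, let $\avg(a,b)$ be its average after the $a$ smallest and $b$ largest entries are deleted. For $r\ge0$ and an integer $0\le t<m/2$, define
\[
\Est_{r,t}=\max_{0\le a\le t}\ \min_{0\le b\le t}\Big(\avg(a,b)+r\,\frac{b-a}{m-a-b}\Big).
\]
The error of this estimator grows with the number of outliers actually in the list. This matters for the constant, since the adversary must divide $Z$ among the clusters.

\begin{algorithm}\label{alg:robust}\hrulefill

\noindent\textbf{Input:} $Y$, $k$, $\rho$, $\Delta$, $\eps$, $\theta$, $\tau$.
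\begin{enumerate}
\item Run \texttt{INITIALIZE} on $Y$.
\item For each $x\in Y$ and each $i$, let $E_i(x)$ be $\Est_{r,t}$ of the list $(\inner{x-y_i,z-y_i})_{z\in T_i}$, where
\[
r=\frac{R\,\norm{x-y_i}}{2(1-\delta)},\qquad t=\Big\lfloor\frac{\theta\abs{T_i}}{1+\theta-\delta}\Big\rfloor .
\]
\item Assign $x$ to an index $i$ minimizing the score $\norm{x-y_i}^2-2E_i(x)$.
\end{enumerate}
\hrulefill
\end{algorithm}

\begin{theorem}\label{thm:robust}
Let $\tau\in(0,1)$ and $\theta\in[0,1)$, and assume \eqref{eq:params}. If $\rho\ge(1+\tau)\rho_\theta^*$, then Algorithm~\ref{alg:robust} clusters $X$ correctly, using $O(n^2d+n^3)$ real arithmetic operations and square roots.
\end{theorem}

This theorem applies to any separated clustering with balance $\beta$, whether or not it is optimal. For $\theta=0$ the estimator is a plain average, and $O(n^2d)$ operations suffice.

\begin{theorem}\label{thm:robustlower}
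For all $\tau,\theta\in(0,1)$ there is $\eps_0>0$ such that the following holds for $\eps\le\eps_0$ and $\beta>1$. There are $\Delta>0$ and a planar multiset $Y=X\cup Z=X'\cup Z'$ such that:
\begin{enumerate}
\item both $X$ and $X'$ have a unique optimal $2$-clustering, which is $(\rho,\Delta,\eps)$-separated with balance $\beta$ and $\rho=(1-\tau)\rho^*_\theta$;
\item in both decompositions, the outliers number at most a fraction $\theta$ of the smaller cluster;
\item two points of $X\cap X'$ are clustered together in $X$ and apart in $X'$.
\end{enumerate}
Consequently, no clustering of $Y$ is correct for both decompositions.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:robust}.

\begin{appendices}

\section{$k$-means clustering below the threshold}\label{app:ties}

\begin{lemma}\label{lem:ties}
Given a rational instance and a rational $\zeta_1>0$, one can in polynomial time append coordinates, moving each point by at most $\zeta_1$, so that the points become distinct and the optimal clustering becomes unique. This clustering is also optimal for the original instance.
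\end{lemma}
\begin{proof}
Number the pairs of points $e=1,\dots,\binom n2$. For the pair $e=\{x,x'\}$, append a coordinate equal to $\zeta^e$ at $x$, to $-\zeta^e$ at $x'$, and to $0$ elsewhere. The cost of a clustering becomes $\sum_{e\ge0}c_e\zeta^{2e}$, where $c_0$ is its old cost. For $e\ge1$, we have $c_e=2$ if $x,x'$ are together, and $c_e=2-1/\abs C-1/\abs{C'}\in[0,2)$ if they lie in different clusters $C,C'$. So distinct clusterings have distinct sequences $(c_e)$.

If $K$ is a common denominator of the original coordinates, then every $c_e$ is a multiple of $1/(K^2n!)$. Take $\zeta=\min\{\zeta_1/2,\ 1/(4Kn!)\}$. Then $\sum_{e'>e}2\zeta^{2e'}<\zeta^{2e}/(K^2n!)$ for every $e$, so the new costs are ordered lexicographically by $(c_0,c_1,\dots)$. Each point moves by at most $2\zeta$, and all numbers have polynomial length.
\end{proof}

\section{Robust $k$-means}\label{app:robust}

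\subsection{Proof of Theorem~\ref{thm:robust}}

We first bound the error of the estimator.

\begin{lemma}\label{lem:est}
Suppose a list of $m$ reals consists of a sublist $P$ and $o\le t<m/2$ other entries. Suppose $\sum_{p\in P}(p-v)_+$ and $\sum_{p\in P}(v-p)_+$ are both at most $r\abs P$. Then
\[
\abs{\Est_{r,t}-v}\le r\Big(1+\frac o{\abs P-t}\Big).
\]
\end{lemma}
\begin{proof}
Fix any $a\le t$ and take $b=o$. The retained entries are among the $\abs P$ smallest of the list, and the sum of $(p-v)_+$ over those is at most the sum over $P$. So $\avg(a,o)\le v+r\abs P/(\abs P-a)$. The expression in the definition of $\Est_{r,t}$ is therefore at most $v+r(1+o/(\abs P-a))$. This gives the upper bound. For the lower bound, take $a=o$. By symmetry, the expression is at least $v-r(1+o/(\abs P-b))$ for every $b\le t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
By \eqref{eq:params}, the hypothesis gives
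\[
(2-\theta)R\le2(1-\theta-14\delta)h,\qquad\beta R\le2(1-\theta-14\delta)\rho .
\]
So Lemmas~\ref{lem:gap} and~\ref{lem:init} apply. Let $P=T_i\cap X$, $o_i=\abs{T_i\cap Z}$ and $\theta'=\theta/(1-\delta)<1$. Since $\abs P\ge(1-\delta)n_i$, we have $o_i\le\theta'\abs P$. Hence $t=\lfloor\theta'\abs{T_i}/(1+\theta')\rfloor$ satisfies $o_i\le t\le\theta'\abs P$ and $t<\abs{T_i}/2$. In particular, $\abs P-t\ge(1-\theta-\delta)n_i$.

By Lemma~\ref{lem:moment}, the hypothesis of Lemma~\ref{lem:est} holds with $v=\inner{x-y_i,\mu_i-y_i}$. Thus
\[
\abs{E_i(x)-\inner{x-y_i,\mu_i-y_i}}\le e_i\norm{x-y_i},\qquad\text{where }e_i=\frac R{2(1-\delta)}\Big(1+\frac{o_i/n_i}{1-\theta-\delta}\Big).
\]
The sets $T_i$ are disjoint, so $o_i/n_i+o_j/n_j\le\theta$ for $i\ne j$. It follows that
\[
e_i+e_j\le\frac{R\,(2-\theta-2\delta)}{2(1-\delta)(1-\theta-\delta)}\le\frac{R\,(2-\theta)}{2(1-\theta-\delta)}\le(1-13\delta)h .
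\]

Let $x\in C_i$ and $j\ne i$. Put $D=D_{ij}$ and $\Sigma=\norm{x-\mu_i}+\norm{x-\mu_j}$. For $l\in\{i,j\}$, we have $\norm{x-y_l}\le(\Sigma+D)/2+2\delta\rho\le\Sigma/2+D$. The score of $l$ differs from $\norm{x-\mu_l}^2$ by at most $2e_l\norm{x-y_l}+4\delta^2\rho^2$. The two errors sum to at most
\[
(1-13\delta)h\Sigma+2hD+8\delta^2\rho^2<(1-2\eps)(D^2+h\Sigma)\le g_j(x),
\]
where the last step is Lemma~\ref{lem:gap}. So $i$ has the smaller score.

\texttt{INITIALIZE} takes $O(n^2d)$ operations. With sorting and prefix sums, $E_i(x)$ takes $O(\abs{T_i}d+\abs{T_i}^2)$. Summing over $i$ and $x$ gives the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:robustlower}}

Limits are taken as $\eps\to0$ with $\tau$ and $\theta$ fixed. We describe sites with rational weights, which become multiplicities after scaling.

\paragraph{The case $\beta\le(2-\theta)/\eps$.}
Let $\Delta=1$, $D=\rho+3$ and $\lambda=1-\tau/3$. Choose positive rationals $\theta_1,\theta_2$ with $\theta_1+\theta_2\le\theta$ and
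\[
K:=\frac1{1-\theta_1}+\frac1{1-\theta_2}\ge\lambda\,\frac{2-\theta}{1-\theta}.
\]
This is possible with $\theta_1$ close to $\theta$. For $l=1,2$, define $v_l=(s_l,t_l)$ by
\[
\theta_l(\eps t_l+s_l)=(1-\theta_l)(\eps t_l-s_l)=\lambda,\qquad\text{so that}\qquad s_l=O(1),\quad\theta_lt_l=\frac{\lambda}{2\eps(1-\theta_l)}.
\]
The first cluster has weight $1-\theta_1$ at $p_1=(D/2,0)-\theta_1v_1$ and weight $\theta_1$ at $p_1+v_1$. The second has weight $1-\theta_2$ at $p_2=(-D/2,0)+\theta_2v_2$ and weight $\theta_2$ at $p_2-v_2$. The centers are $(\pm D/2,0)$, and \eqref{eq:cone} holds strictly because $\lambda<1$. This clustering costs $O(\eps^{-2})$, and any other partition of the sites into at most two parts costs $\Omega(D^2)=\Omega(\eps^{-4})$.

The line through $p_1$ and $p_2$ has normal vector $w=(\lambda K/(2\eps),\ D-\theta_1s_1-\theta_2s_2)$. The ratio of its first coordinate to its second is at least $(\lambda^2/(1-\tau)-o(1))\eps>\eps$. So for large $\ell$, the point $p_1+\ell w$ is strictly inside the cone of the first cluster, and $p_1-\ell w$ is strictly inside the cone of the second.

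Let $X$ consist of these two probes and the four sites, with weights multiplied by a large $W$. As in the proof of Lemma~\ref{lem:reduction}, the unique optimal clustering adds each probe to the cluster whose cone contains it. For large $W$, this clustering is separated and has balance $\beta$.

Let $X'$ be the reflection of $X$ in the line through $p_1$ and $p_2$. The reflection fixes $p_1$ and $p_2$ and exchanges the probes. Let $Y$ be $X$ together with the reflected copies of the sites $p_1+v_1$ and $p_2-v_2$. Then $Y$ arises from either $X$ or $X'$ by adding at most $\theta W$ points. The probe $p_1+\ell w$ is clustered with $p_1$ in $X$, and with $p_2$ in $X'$.

\paragraph{The case $\beta>(2-\theta)/\eps$.}
Let $m=\lceil\beta\rceil-2$ and $\lambda=1+\tau/2$. Choose a rational $\omega<1$ with $1-\theta\le\omega\le\lambda(1-\theta)$. Put $p=\omega/(m+\omega)$, which is at most $(1+o(1))\eps$, and put $\Delta=(1+\lambda)\eps p$. Take unit vectors $v,v'$ with $\inner{v,v'}=p-\lambda\eps<0$.

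Let $Y$ have weight $m$ at the origin and weight $1$ at each of $v$ and $v'$. Obtain $X$ by lowering the weight at $v$ to $\omega$, and $X'$ by doing so at $v'$. By symmetry, it is enough to examine $X$. Merging $\{0,v\}$, $\{0,v'\}$ or $\{v,v'\}$ costs, respectively,
\[
\frac{\omega m}{m+\omega},\qquad\frac m{m+1},\qquad\frac{\omega\norm{v-v'}^2}{1+\omega}>\omega .
\]
The first is strictly the smallest. So the optimal clusters are $\{0,v\}$ and $\{v'\}$, of weights $m+\omega<\beta$ and $1$. The outliers have weight $1-\omega\le\theta$.

The centers $pv$ and $v'$ are at distance $D\in[1,1+o(1)]$. With $u=(pv-v')/D$, we have $\inner{v,u}=\lambda\eps/D\in(\eps,\lambda\eps]$. As in \eqref{eq:two}, the cone inequalities follow. Finally, $\Delta\to0$ and
\[
\rho=(1-\tau)\frac{\beta\Delta}{2\eps(1-\theta)}\le(1-\tau)\Big(1+\frac\tau4\Big)\Big(1+\frac\tau2\Big)+o(1),
\]
so $\rho+2\Delta<1\le D$ for small $\eps$. The origin and $v$ are clustered together in $X$ and apart in $X'$.\qed

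\end{appendices}
\end{document}
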